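# A Sharp Threshold for the Effect of Topology–Feature Dependence on Graph Convolution

Claude

*Autonomous unpublished manuscript*

## Abstract

How much dependence between graph topology and features (A-X dependence) can graph convolution tolerate? Lee et al. (2024) introduced the random graph model CSBM-X, in which a parameter $\tau$ sets this dependence, and analyzed one convolution of scalar features on dense graphs. We treat isotropic features of any dimension, on dense graphs and on sparse graphs of diverging degree. We (*i*) find a dimension-free threshold $\tau_c$, up to which the limiting error is zero and beyond which it strictly increases, (*ii*) determine the exact error exponent below the threshold, (*iii*) prove that a small positive $\tau$ beats $\tau=0$ at every finite size under class-homophily, and (*iv*) give a spectral criterion for whether repeated convolution removes the error or drives it to $1/2$. These results correct and extend the main theorem of Lee et al.

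## 1. Introduction

Graph convolution denoises a node by averaging over its neighbors. When neighbors are chosen according to their features, their noise has a common bias, which averaging does not remove.

Lee et al. (2024) demonstrated this effect experimentally and modeled it with CSBM-X. Their Theorem 4.3 concerns one-dimensional features, degrees proportional to the number of nodes $n$, and one convolution. It states that, as $n\to\infty$, the error of the sign classifier is smallest at $\tau=0$ and strictly increases with $|\tau|$. Higher dimensions are addressed by an informal remark and simulations, and sparse graphs and a second layer by simulations.

Two steps of their proof need repair. First, it replaces sampling without replacement by sampling with replacement, which is not valid when a node selects a constant fraction of its candidates. Second, it infers that an integral strictly increases from the fact that its integrand is non-decreasing. The statement itself is affected: we show that the limiting error is constant near $\tau=0$, and that the finite-$n$ error need not be minimized there.

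This leaves two research questions (RQs).

- **RQ1.** What is the exact effect of $\tau$ on one convolution, across feature dimensions and graph densities?
- **RQ2.** Can further convolutions undo that effect?

For RQ1, we compute the limiting error, its threshold, and the error exponent (Theorem 4.1). It follows that any two fixed values of $\tau$ on the same side of zero are strictly ordered, as Lee et al. predicted, once $n$ is large. For RQ2, we show that the answer is decided by comparing a spectral radius with the rate at which the class means contract (Theorem 5.1).

## 2. Preliminaries

**Notation.** Let $\gamma$ be the standard Gaussian measure on $\mathbb R^k$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. We write $\preceq$ for stochastic order, and $a=|\tau|$ whenever a value of $\tau$ is given.

**CSBM-X** (Lee et al., 2024). There are two classes of $N=n/2$ nodes, with labels $s_i\in\{\pm1\}$. The features are $X_i=s_i\mu+\xi_i$, where $\mu\neq0$ and the $\xi_i\sim\gamma$ are independent. Covariance $\sigma^2I$ reduces to this case by rescaling $\mu$ and $\tau$. The class-controlled feature is $x_i=\xi_i-\bar\xi_{s_i}$, where $\bar\xi_\pm$ are the empirical class means of the noise.

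Given the features, each node $i$ draws $d^+$ out-neighbors from the rest of its class and $d^-$ from the other class. All these samples are independent. Each is drawn successively without replacement, with weights proportional to $\exp(-\tau\|x_i-x_j\|)$. The homophily baseline in the original definition cancels from the weights. We assume $1\le d^\pm\le N-2$ and $d^+\ne d^-$, and put $d=d^++d^-$.

**Graph convolution and error.** Let $A$ be the adjacency matrix, $P=A/d$, $\rho_n=(d^+-d^-)/d$, and $\mathbf e=\mu/\|\mu\|$. After $L$ convolutions, the classifier predicts the sign of $\rho_n^L\langle\mathbf e,(P^LX)_i\rangle$. We have $Ps=\rho_ns$, and the sampling weights are invariant under $\xi\mapsto-\xi$. The error probability is therefore

$$\mathcal B^{(L)}_n(\tau)=\Pr\big[\langle\mathbf e,(P^L\xi)_i\rangle>|\rho_n|^L\|\mu\|\big].\tag{1}$$

We write $\mathcal B_n=\mathcal B_n^{(1)}$. For $k=1$, this is the quantity $\mathcal B_{\mathcal F}$ of Lee et al.

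## 3. Neighbor Law and Its Properties

### 3.1. Goal and Intuition

We need the law of a neighbor's noise under sampling without replacement. A heavily weighted candidate can be drawn only once, so its inclusion probability saturates. The form of this saturation is classical (Rosén, 1972).

### 3.2. The Neighbor Law

Let $F(s)=1-\exp(-e^s)$. For a Lipschitz log-weight $\psi$ and a sampling fraction $u\in(0,1)$, define

$$\nu[\psi,u](dy)=u^{-1}F(t+\psi(y))\,\gamma(dy),$$

where $t$ is the unique constant giving total mass one. Set $\nu[\psi,0]\propto e^\psi\gamma$ and $\nu[\psi,1]=\gamma$. We use two cases.

**K1) Neighbor kernel.** Let $K_{\tau,u}(x,\cdot)=\nu[-\tau\|x-\cdot\|,u]$. By rotational symmetry, its mean has the form $g_{\tau,u}(\|x\|)\,x/\|x\|$.

**K2) Linear model.** On $\mathbb R$, let $\Lambda_{a,u}=\nu[z\mapsto az,u]$. Denote its mean by $\kappa_u(a)$ and its log moment generating function by $\ell_{a,u}$. In particular, $\Lambda_{a,0}=\mathcal N(a,1)$.

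**Lemma 3.1** (Exact Representation). *Draw $h<M$ of $M$ independent $\gamma$-distributed points, successively without replacement, with weights $e^\psi$. In random order, the drawn points have the following law: take $U\sim\mathrm{Beta}(h+1,M-h)$, and then take $h$ independent points from $\nu[\psi,U]$.*

**Lemma 3.2** (Monotonicity). *For $r>0$ and $u<1$, $g_{\tau,u}(r)$ is strictly increasing in $\tau\in\mathbb R$ and vanishes at $\tau=0$.*

**Lemma 3.3** (Extremality). *If $\psi$ is $a$-Lipschitz, $y\sim\nu[\psi,u]$, and $\|v\|=1$, then*
$$\langle v,y\rangle\preceq\Lambda_{a,u}\preceq\mathcal N(a,1).$$
*Moreover, $\sup_r|g_{\tau,u}(r)|=\lim_{r\to\infty}|g_{\tau,u}(r)|=\kappa_u(|\tau|)$.*

Appendix A contains the proofs of all results.

### 3.3. Interpretation

The function $g_{\tau,u}$ is the bias that survives averaging. It grows in magnitude with $|\tau|$, but it is bounded over all nodes. The worst nodes are far from their class mean. They see an almost linear log-weight, so the worst case is one-dimensional for every $k$.

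## 4. Threshold and GNN Theory

This section answers **RQ1**.

### 4.1. One Convolution in Large Graphs

**Analysis setting.** Fix $k\ge1$, $\mu$, and $\tau$. As $n\to\infty$, assume that

(*i*) $d\to\infty$, at any speed;

(*ii*) $d^\pm/d\to\alpha^\pm\in(0,1)$, with $\rho=\alpha^+-\alpha^-\ne0$;

(*iii*) $d^\pm/N\to q^\pm\in[0,1)$.

The regime is *sparse* if $q^+=q^-=0$. Otherwise both are positive and the regime is *dense*. The setting of Lee et al. is $k=1$ and $q^\pm=2p^\pm>0$, where $p^\pm=d^\pm/n$.

Let $m=|\rho|\|\mu\|$, and define

$$g_\tau=\sum_\pm\alpha^\pm g_{\tau,q^\pm},\qquad \kappa=\sum_\pm\alpha^\pm\kappa_{q^\pm},\qquad \tau_c=\sup\{a\ge0:\kappa(a)\le m\}.$$

For $\mathbf u=(u^+,u^-)\in[0,1]^2$, put

$$C_a(\mathbf u)=\sup_{\theta\ge0}\Big\{\theta m-\sum_\pm\alpha^\pm\ell_{a,u^\pm}(\theta)\Big\},\qquad I(a)=\min_{\mathbf u}\{J(\mathbf u)+C_a(\mathbf u)\}.$$

In the dense regime,

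$$J(\mathbf u)=\frac1{q^++q^-}\sum_\pm\Big(q^\pm\log\frac{q^\pm}{u^\pm}+(1-q^\pm)\log\frac{1-q^\pm}{1-u^\pm}\Big).$$

In the sparse regime, $J(0,0)=0$ and $J=\infty$ elsewhere. Neither $\tau_c$ nor $I$ depends on $k$.

**Theorem 4.1.** *The following hold in the analysis setting.*

**(a) Threshold.** *The error converges:*
$$\mathcal B_n(\tau)\to\mathcal B(\tau)=\Pr_{x\sim\gamma}\Big[\,|g_\tau(\|x\|)|\,\frac{\langle\mathbf e,x\rangle}{\|x\|}>m\Big].$$
*The limit is zero if and only if $|\tau|\le\tau_c$. It strictly increases with $|\tau|$ on each of the half-lines $\tau\ge\tau_c$ and $\tau\le-\tau_c$.*

**(b) Exponent.** *We have $-d^{-1}\log\mathcal B_n(\tau)\to I(|\tau|)$. The function $I$ is positive and strictly decreasing on $[0,\tau_c)$, and zero on $[\tau_c,\infty)$.*

**(c) Strict ordering.** *If $|\tau_0|<|\tau_1|$ and $\tau_0\tau_1\ge0$, then $\mathcal B_n(\tau_0)<\mathcal B_n(\tau_1)$ for all large $n$. If $|\tau_0|<\tau_c$, the sign condition is unnecessary and $\mathcal B_n(\tau_0)/\mathcal B_n(\tau_1)$ is exponentially small in $d$.*

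**(d) Explicit values.** *In the sparse regime,*
$$\tau_c=m,\qquad I(a)=\tfrac12\max(m-a,0)^2.$$
*In the dense regime, $\tau_c>m$, and $\tau_c=\infty$ if and only if*
$$|q^+-q^-|\,\|\mu\|\ \ge\ \varphi(\Phi^{-1}(q^+))+\varphi(\Phi^{-1}(q^-)).\tag{2}$$

*Proof sketch.* By Lemma 3.1, the averaged noise concentrates at the mean of the neighbor kernel. Lemmas 3.2 and 3.3 then give (a). For (b), Lemma 3.3 bounds the error by that of the linear model. This bound is attained on the exponential scale, because a node lies at distance about $d^{1/4}$ from its class mean, in the worst direction, with probability $e^{-o(d)}$. The term $J$ is the cost of atypical Beta variables, and $C_a$ is the cost of an atypical average given those variables. Parts (a) and (b) imply (c). The full proof, including the treatment of the empirical class means, is in Appendices A.2 and A.3.

**Example.** Take $k=1$, $\mu=1$, and $(p^+,p^-)=(0.4,0.1)$, which satisfy the assumptions of Lee et al. The left side of (2) is $0.6$ and the right side is about $0.56$. Hence the limiting error is zero for *every* $\tau$. The neighbor mean that Lee et al. compute is $g_{\tau,0}$, which is the correct one for the sparse regime.

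### 4.2. One Convolution in Finite Graphs

The restriction to large $n$ in Theorem 4.1(c) is necessary.

**Proposition 4.2.** *For every $k$, every finite $n$, and all admissible degrees with $d^--d^+\le n/4$, we have $\mathcal B_n'(0)<0$. In particular, $\tau=0$ never minimizes $\mathcal B_n$ when $d^+>d^-$.*

**Summary.** Below $\tau_c$, A-X dependence lowers the error exponent. Above $\tau_c$, it leaves a positive limiting error. In a finite class-homophilic graph, a small positive dependence is better than none.

## 5. Repeated Graph Convolution

This section answers **RQ2** in the same setting.

**Within-class operator.** Let $K_\tau=\sum_\pm\alpha^\pm K_{\tau,q^\pm}$. For a function $G$ of the radius, define

$$\mathcal T_\tau G(r)=\operatorname{sgn}(\tau)\int G(\|y\|)\frac{\langle\mathbf e,y\rangle}{\|y\|}\,K_\tau(r\mathbf e,dy).$$

Put $G_0(r)=r$ and $G_L=\mathcal T_\tau^LG_0$, so that $G_1=|g_\tau|$. Let $\lambda(\tau)$ be the spectral radius of $\mathcal T_\tau$ on $C[0,\infty]$, the continuous functions with a finite limit at infinity. It does not depend on $\|\mu\|$.

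**Theorem 5.1.** *The following hold in the analysis setting.*

**(a) Limit.** *For every $L\ge1$,*
$$\mathcal B_n^{(L)}(\tau)\to\mathcal B^{(L)}(\tau)=\Pr_{x\sim\gamma}\Big[G_L(\|x\|)\frac{\langle\mathbf e,x\rangle}{\|x\|}>|\rho|^L\|\mu\|\Big].\tag{3}$$

**(b) Dichotomy.** *If $\lambda(\tau)<|\rho|$, then $\mathcal B^{(L)}(\tau)=0$ for all large $L$. If $\lambda(\tau)>|\rho|$, then $\mathcal B^{(L)}(\tau)\to1/2$ as $L\to\infty$. For $\tau\ne0$,*
$$0<\lambda(\tau)\le2\Phi(|\tau|)-1.$$

**(c) Monotonicity at every depth.** *Let $k=1$ and let the regime be sparse. If $|\tau_0|<|\tau_1|$ and $\tau_0\tau_1\ge0$, then $\mathcal B^{(L)}(\tau_0)\le\mathcal B^{(L)}(\tau_1)$ for every $L$, with equality only when both sides are zero.*

*Proof sketch.* The class signal contracts by $|\rho|$ per layer, while the bias evolves under $\mathcal T_\tau$. A reflection shows that this operator is positive for both signs of $\tau$, so its leading eigenfunction controls deep layers. For (c), we show that $\mathcal T_\tau$ preserves increasing concave profiles and is monotone in $|\tau|$ on them. See Appendices A.2 and A.5.

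**Summary.** Enough depth removes the limiting error whenever $2\Phi(|\tau|)-1<|\rho|$, however close the class means are. In the sparse regime, $\lambda(\tau)$ does not depend on $\rho$. Thus, for each $\tau\neq0$, both outcomes in (b) occur as the class-homophily varies.

## 6. Discussion

**Earlier theory.** Most analyses of graph convolution use block models in which edges and features are independent given the labels. Baranwal et al. (2021) studied linear separability in this setting, and Wu et al. (2023) compared denoising with class mixing. Wang et al. (2024), Chen et al. (2026), and Baranwal (2026) examined the value of depth.

Fewer works allow A-X dependence. Keriven (2022) proved that smoothing can help on Gaussian-kernel latent space graphs, because communities shrink faster than they merge. Zheng et al. (2024) generated dependent features by diffusion over the graph and derived a composite homophily metric. The closest work is Lee et al. (2024), to whom the model, the monotonicity question, and the one-dimensional analysis of $g_{\tau,0}$ are due.

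**This paper.** To our knowledge, the threshold, the exponent, and the finite-$n$ and multi-layer results are new for CSBM-X. Theorem 5.1(b) makes exact, for this model, the comparison of within-class and between-class mixing discussed by Keriven and by Lee et al.

The tools are classical. Lemma 3.1 combines exponential clocks for successive sampling (Gordon, 1983) with a standard conditioning argument for concomitants of order statistics (see Nagaraja & David, 1994). Lemma 3.3 uses Gaussian rearrangement (Ehrhard, 1983). The single-crossing and likelihood-ratio arguments come from total positivity (Karlin, 1968).

**Limitations and open problems.** We assume two balanced classes, a common isotropic covariance, and fixed $k$. As in Lee et al., the error is that of a fixed linear classifier. In Theorem 5.1, $n$ tends to infinity before $L$, and the critical case $\lambda(\tau)=|\rho|$ is not decided. For $L\ge2$, we prove monotonicity in $|\tau|$ only for scalar features in the sparse regime.

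## A. Proofs

Constants $c,C>0$ may depend on the fixed parameters, but not on $n$.

### A.1. Proofs for the Neighbor Law

The function $F$ satisfies $0<(\log F)'<1$ and $F(s)\le e^s$, and $e^{-s}F(s)\to1$ as $s\to-\infty$. Adding a constant to $\psi$ does not change $\nu[\psi,u]$. Let $\mathcal L_a$ be the set of $a$-Lipschitz functions vanishing at $0$. It is a compact metrizable space under pointwise convergence.

**Lemma A.1** (Regularity). *Let $p$ be the density of $\nu[\psi,u]$ with respect to $\gamma$.*

1. *If $\psi\in\mathcal L_a$, then $p(y)\le Ce^{a\|y\|}$, with $C$ depending only on $a$ and $k$.*
2. *If $(\psi_j,u_j)\to(\psi,u)$ in $\mathcal L_a\times[0,1]$, then $\int e^{b\|y\|}|p_j-p|\,d\gamma\to0$ for every $b$.*
3. *Changing $\psi$ by at most $\varepsilon$ in supremum norm changes $\log p$ by at most $2\varepsilon$.*

*Proof.* The function $\log p$ is $a$-Lipschitz, and $1\ge p(0)\int e^{-a\|y\|}d\gamma$. This gives claim 1.

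For claim 2, every subsequential limit $t\in[-\infty,\infty]$ of the constants $t_j$ satisfies $\int F(t+\psi)\,d\gamma=u$, which determines $t$. If $u>0$, it follows that $p_j\to p$ pointwise. If $u=0$, the same follows from $e^{-t_j}F(t_j+\psi_j)\to e^\psi$, with domination by $e^{a\|y\|}$. Here the left side is read as $e^{\psi_j}$ when $u_j=0$. Claim 1 and dominated convergence finish the argument.

For claim 3, the constant $t$ changes by at most $\varepsilon$, and $\log F$ is 1-Lipschitz. The cases $u\in\{0,1\}$ are immediate. ∎

We also use the elementary bound

$$0\le\|z-y\|-\|z\|+\frac{\langle z,y\rangle}{\|z\|}\le\frac{\|y\|^2}{2\|z\|}.\tag{4}$$

If $\|z\|\to\infty$ and $z/\|z\|\to v$, it shows that $K_{\tau,u}(z,\cdot)\to\nu[\tau\langle v,\cdot\rangle,u]$ in the sense of Lemma A.1(2).

**Lemma A.2** (Single Crossing). *Let $u<1$, and let $S(y)$ be a statistic with values in an interval and no atoms under $\gamma$. Suppose that $\psi_1-\psi_0=\chi(S)$ with $\chi$ non-decreasing. Then*
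$$\int f(S)\,d\nu[\psi_1,u]\ge\int f(S)\,d\nu[\psi_0,u]$$
*for every integrable non-decreasing $f$. The inequality is strict if $f$ is strictly increasing and $\chi(S)$ is not almost surely constant.*

*Proof.* The difference $p_1-p_0$ has the sign of $b+\chi(S)$ for some constant $b$, and integrates to zero. If $\chi(S)$ is constant, the difference vanishes. Otherwise it takes both signs, and $(S-s_0)(p_1-p_0)\ge0$ for some $s_0$ in the interval. Now integrate $(f(S)-f(s_0))(p_1-p_0)$. ∎

In particular, for $u<1$ and $\theta>0$, both $\kappa_u(a)$ and $\ell_{a,u}(\theta)$ are strictly increasing in $a$. They are continuous in $(a,u)$ by Lemma A.1.

**Proof of Lemma 3.1.** Give point $y_j$ the clock $\log E_j-\psi(y_j)$, where the $E_j$ are independent standard exponentials. By memorylessness, the $h$ smallest clocks form a successive sample.

The clocks are i.i.d., with the continuous and strictly increasing distribution function $Q(t)=\int F(t+\psi)\,d\gamma$. Applying $Q$ turns them into uniform variables $U_j$. The law of $y_j$ given $U_j<u$ is $\nu[\psi,u]$.

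The $(h+1)$-th smallest of the $U_j$, denoted $U$, has the stated Beta law. Given $U=u$ and the set of indices below it, the corresponding pairs $(y_j,U_j)$ are independent copies conditioned on $U_j<u$. ∎

**Proof of Lemma 3.2.** Write $y=r\mathbf e-D\omega$, with $D\ge0$ and $\|\omega\|=1$. Under $\gamma$, given $D$, the direction $\omega$ has density proportional to $e^{rD\langle\mathbf e,\omega\rangle}$ on the unit sphere. For $k=1$, the sphere is $\{\pm1\}$. The conditional law is the same under each $K_{\tau,u}(r\mathbf e,\cdot)$, whose density depends only on $D$. Hence

$$\mathbb E[\langle\mathbf e,y\rangle\mid D]=r-D\,\zeta'(rD),$$

where $\zeta$ is the log moment generating function of $\langle\mathbf e,\omega\rangle$ for uniform $\omega$.

Since $\zeta'(0)=0$ and $\zeta''>0$, this expression strictly decreases in $D$. Apply Lemma A.2 with $S=-D$. At $\tau=0$, the kernel is $\gamma$ and has mean zero. ∎

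**Proof of Lemma 3.3.** The cases $a=0$ and $u=1$ are trivial. The Gaussian isoperimetric inequality (Borell, 1975) states that the closed $\delta$-neighborhood of a set of measure at least $\Phi(z)$ has measure at least $\Phi(z+\delta)$. Define

$$\psi^*(z)=\inf\{s:\gamma(\psi\le s)\ge\Phi(z)\}.$$

This function is non-decreasing. For $Z\sim\mathcal N(0,1)$, the variable $\psi^*(Z)$ has the law of $\psi$ under $\gamma$. Applying isoperimetry to $\{\psi\le\psi^*(z)\}$ gives $\psi^*(z+\delta)\le\psi^*(z)+a\delta$.

The densities of $\nu[\psi,u]$ and $\nu[\psi^*,u]$ are $\Theta(\psi)$ and $\Theta(\psi^*)$ for the same increasing function $\Theta$. For all $b$ and $s$,

$$\gamma\big(\langle v,y\rangle>b,\ \Theta(\psi(y))>s\big)\le\Pr\big[Z>b,\ \Theta(\psi^*(Z))>s\big],$$

because the marginal probabilities agree and the two events on the right are nested. Integrating over $s>0$ gives $\langle v,y\rangle\preceq\nu[\psi^*,u]$.

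Since $az-\psi^*(z)$ is non-decreasing, Lemma A.2 gives $\nu[\psi^*,u]\preceq\Lambda_{a,u}$. For $u>0$, the density ratio of $\Lambda_{a,u}$ to $\mathcal N(a,1)$ is proportional to $F(t+az)e^{-az}$, which strictly decreases. Thus $\Lambda_{a,u}\preceq\mathcal N(a,1)$, and

$$\kappa_u(a)<a\qquad(a,u>0).\tag{5}$$

Taking $v=\pm\mathbf e$ bounds $|g_{\tau,u}|$ by $\kappa_u(a)$. The limit as $r\to\infty$ follows from (4). ∎

### A.2. Proofs for the Limiting Error

**Removing the empirical means.** Fix a node $i$ in class $+1$, and let $\Delta=\bar\xi_--\bar\xi_+\sim\mathcal N(0,2I/N)$. Its same-class and different-class weights are $\exp(-\tau\|z^\pm-\xi_j\|)$, where $z^+=\xi_i$ and $z^-=\xi_i+\Delta$.

For a deterministic $\delta\in\mathbb R^k$, let $\Pr_\delta$ denote the model with $z^-=\xi_i+\delta$. Changing all log-weights by at most $\eta$ changes the probability of each draw by a factor of at most $e^{2\eta}$. Hence, for any event $\mathcal E$ determined by the features and the neighbors of $i$,

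$$\Pr[\mathcal E,\ \|\Delta-\delta\|\le\varepsilon]\le e^{2a\varepsilon d}\,{\Pr}_\delta[\mathcal E].\tag{6}$$

Under $\Pr_\delta$ and given $\xi_i$, Lemma 3.1 applies independently to the two classes. The law of the resulting pair $\mathbf U=(U^+,U^-)$ does not depend on $\xi_i$, $\delta$, or $\tau$.

This pair satisfies a large deviation principle (LDP) with speed $d$ and rate $J$. In the dense regime, this follows from Stirling's formula applied to the Beta densities. In the sparse regime, for fixed $u>0$ and pool size $M\in\{N-1,N\}$,

$$\Pr[U^\pm>u]=\Pr[\mathrm{Bin}(M,u)\le d^\pm]\le e^{-cn}$$

for large $n$, and $n/d\to\infty$. In both regimes, $J$ vanishes only at $\mathbf q=(q^+,q^-)$.

**Lemma A.3** (Propagation). *Let $f_0(y)=\langle\mathbf e,y\rangle$ and $f_l=K_\tau^lf_0$. Then $\langle\mathbf e,(P^L\xi)_i\rangle-f_L(\xi_i)\to0$ in probability.*

*Proof.* **One step.** By Lemma A.1, each $f_l$ grows at most linearly. Write $f_l(\xi)$ for the vector $(f_l(\xi_j))_j$, and put $\epsilon^{(l)}=Pf_l(\xi)-f_{l+1}(\xi)$.

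Lemma A.1(2) and compactness of $\mathcal L_a$ show that $K_{\tau,u}f_l(x)$ is continuous in $u$, uniformly in $x$. Under $\Pr_0$, the pair $\mathbf U$ concentrates at $\mathbf q$ exponentially in $d$. Given $\xi_i$ and $\mathbf U$, the summands of $(Pf_l(\xi))_i$ are independent, and they are uniformly sub-exponential by Lemma A.1(1). Bernstein's inequality therefore gives

$${\Pr}_0\big[|\epsilon_i^{(l)}|>\eta\big]\le Ce^{-cd}$$

for each fixed $\eta>0$. Applying (6) with $\delta=0$ and $\varepsilon=N^{-1/4}$ shows that $\epsilon_i^{(l)}\to0$ in probability in the true model.

**In-degrees.** Write $\|v\|_{(p)}^p=n^{-1}\sum_j|v_j|^p$, and let $\sigma_j=\sum_iP_{ij}$. After multiplication by $e^{\tau\|x_i\|}$, the weight of $j$ lies between $e^{-a\|x_j\|}$ and $e^{a\|x_j\|}$.

Since $q^\pm<1$, there are $b,\eta>0$ such that, with probability tending to one, each class has more than $\max(d^+,d^-)+\eta n$ nodes with $\|x_j\|\le b$. On this event, the remaining weight at every draw is at least $\eta ne^{-ab}$. Thus

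$$\Pr[A_{ij}=1\mid X]\le\beta_jd/n,\qquad\beta_j=Ce^{a\|x_j\|}.$$

The rows of $A$ are independent given $X$, so $\mathbb E[\sigma_j^2\mid X]\le\beta_j^2+\beta_j$. It follows that $\|\sigma\|_{(2)}$ is bounded in probability. Jensen's inequality and Cauchy–Schwarz give, for every vector $v$ and $p\ge1$,

$$\|Pv\|_{(p)}^p\le\|\sigma\|_{(2)}\,\|v\|_{(2p)}^p.\tag{7}$$

**Iteration.** By (7), every $\|\epsilon^{(l)}\|_{(p)}$ is bounded in probability. By symmetry among the nodes and the one-step result, the fraction of coordinates of $\epsilon^{(l)}$ whose absolute value exceeds any fixed positive level tends to zero in probability. Cauchy–Schwarz then gives $\|\epsilon^{(l)}\|_{(p)}\to0$ in probability for every $p$. Finally,

$$P^Lf_0(\xi)-f_L(\xi)=\sum_{l=0}^{L-1}P^{L-1-l}\epsilon^{(l)}.$$

By repeated use of (7), this tends to zero in $\|\cdot\|_{(1)}$ in probability. Symmetry among the nodes gives the claim. ∎

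**Proof of Theorem 5.1(a).** For $\tau=0$, both $f_L$ and $G_L$ vanish, and the claim follows from Lemma A.3. For $\tau\ne0$, rotational symmetry gives

$$f_L(x)=\operatorname{sgn}(\tau)^L\,G_L(\|x\|)\,\frac{\langle\mathbf e,x\rangle}{\|x\|}.$$

By (1) and Lemma A.3, it suffices to show that $f_L(x)$ has no nonzero atom under $\gamma$.

For $k\ge2$, the variable $\langle\mathbf e,x\rangle/\|x\|$ is atomless and independent of $\|x\|$, which suffices. For $k=1$ and $x<x'$, the function $y\mapsto|x-y|-|x'-y|$ is non-decreasing and non-constant. By Lemma A.2, $K_\tau$ maps strictly monotone functions to strictly monotone functions, so $f_L$ is strictly monotone. ∎

### A.3. Proofs for One Convolution in Large Graphs

**Proof of Theorem 4.1(a).** The formula is (3) with $L=1$. The continuous function $|g_\tau|$ vanishes at $0$. By Lemmas 3.2 and 3.3, its supremum is $\kappa(|\tau|)$. Hence $\mathcal B(\tau)>0$ exactly when $\kappa(|\tau|)>m$, that is, when $|\tau|>\tau_c$.

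Suppose that $\tau_0,\tau_1$ have the same sign and $\tau_c\le|\tau_0|<|\tau_1|$. By Lemma 3.2, $|g_{\tau_0}|<|g_{\tau_1}|$ on $(0,\infty)$, so the error regions are nested. At $r_0=\inf\{r:|g_{\tau_1}(r)|>m\}>0$, we have $|g_{\tau_0}(r_0)|<m$. Some nearby $r$ therefore satisfies

$$|g_{\tau_0}(r)|<m<|g_{\tau_1}(r)|.$$

A neighborhood of $r\mathbf e$ lies in the larger error region and outside the smaller one. ∎

**Proof of Theorem 4.1(b).** Let $W=\sum_jA_{ij}\langle\mathbf e,\xi_j\rangle$ and $w_n=|d^+-d^-|\|\mu\|$. Then $\mathcal B_n(\tau)=\Pr[W>w_n]$ and $w_n/d\to m$.

Let $\Pr_{\rm lin}$ be the model in which node $i$ uses the log-weights $a\langle\mathbf e,\xi_j\rangle$ in both classes. Choose $v\in\{\pm\mathbf e\}$ with $\tau v=a\mathbf e$. Put $R=d^{1/4}$, and let $\mathcal R$ be the unit ball around $Rv$. Note that $\gamma(\mathcal R)=e^{-o(d)}$.

**Step 1: Two reference models.** We claim that, whenever $w_n'/d\to m$,

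$${\Pr}_{\rm lin}[W>w_n']=e^{-dI(a)+o(d)},\qquad {\Pr}_0[W>w_n'\mid\xi_i=x]=e^{-dI(a)+o(d)},\tag{8}$$

where the second estimate is uniform over $x\in\mathcal R$.

Condition on $\mathbf U=\mathbf u_n\to\mathbf u$ and, in the second model, on $\xi_i=x_n\in\mathcal R$. By Lemma 3.1, Lemma A.1, and (4), both models satisfy

$$d^{-1}\log\mathbb Ee^{\theta W}\to\sum_\pm\alpha^\pm\ell_{a,u^\pm}(\theta)\qquad(\theta\in\mathbb R).$$

When such a limit is finite and differentiable on $\mathbb R$, as it is here, the Gärtner–Ellis theorem gives an LDP for $W/d$ whose rate is its Legendre transform (Dembo & Zeitouni, 1998, Theorem 2.3.6). This transform is finite and continuous, because each $\Lambda_{a,u}$ has full support. The conditional tail probability is thus $e^{-dC_a(\mathbf u)+o(d)}$.

The sequences were arbitrary and $[0,1]^2$ is compact. Hence $C_a$ is continuous and the estimate is uniform. Varadhan's lemma for bounded continuous functions (ibid., Theorem 4.3.1) gives

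$$d^{-1}\log\mathbb Ee^{-dC_a(\mathbf U)}\to-\min(J+C_a),$$

which proves (8).

**Step 2: Upper bound.** For each $\delta$, condition on $\xi_i$ and $\mathbf U$ and apply Lemma 3.3 to every summand. This gives $\Pr_\delta[W>w_n]\le\Pr_{\rm lin}[W>w_n]$. Cover the ball of radius $d$ by $O(d^{2k})$ balls of radius $1/d$. By (6) and (8),

$$\mathcal B_n(\tau)\le Cd^{2k}\,{\Pr}_{\rm lin}[W>w_n]+\Pr[\|\Delta\|>d]\le e^{-dI(a)+o(d)}.$$

**Step 3: Lower bound, sparse regime.** Take $\varepsilon=(d/N)^{1/4}\to0$. The likelihood comparison behind (6) also gives

$$\mathcal B_n(\tau)\ge e^{-2a\varepsilon d}\big({\Pr}_0[W>w_n]-\Pr[\|\Delta\|>\varepsilon]\big).$$

By (8), the first probability is at least $\gamma(\mathcal R)e^{-dI(a)-o(d)}$. The second is at most $Ce^{-c\sqrt{Nd}}$, which is negligible because $N/d\to\infty$.

**Step 4: Lower bound, dense regime.** Here $n=O(d)$. Choose $b$ so large that the event $\mathcal A=\{\sum_{j\ne i}\|\xi_j\|^2\le bd\}$ satisfies $\Pr[\mathcal A^c]\le e^{-(I(a)+1)d}$.

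Fix features in $\mathcal A$ with $\xi_i\in\mathcal R$. Then $\|\Delta\|=O(1)$, so $z^\pm=Rv+O(1)$. Call $j\ne i$ *exceptional* if $\|\xi_j\|>R^{1/4}$. There are at most $bd/\sqrt R$ such nodes. For every other $j\neq i$, (4) gives

$$-\tau(\|z^\pm-\xi_j\|-\|z^\pm\|)=a\langle\mathbf e,\xi_j\rangle+O(R^{-1/2}).$$

We pass to the linear log-weights in two stages.

First, replace the log-weights of the non-exceptional nodes. This changes the probability of each sample by a factor $e^{O(d/\sqrt R)}=e^{o(d)}$.

Second, replace those of the exceptional nodes, keeping the same exponential variables in the clock construction. Moving one clock exchanges at most one sampled node. By Cauchy–Schwarz, this stage changes $W$ by at most

$$(2bd/\sqrt R)^{1/2}(bd)^{1/2}=o(d).$$

Neither $\mathcal A$ nor the linear model involves $\xi_i$. Integrating over the features and using (8),

$$\mathcal B_n(\tau)\ge e^{-o(d)}\gamma(\mathcal R)\big({\Pr}_{\rm lin}[W>w_n+o(d)]-\Pr[\mathcal A^c]\big)=e^{-dI(a)-o(d)}.$$

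**Step 5: Shape of $I$.** The minimum defining $I$ is attained, since $J+C_a$ is lower semicontinuous. By convexity of $\ell_{a,u}$,

$$C_a(\mathbf u)=0\iff\sum_\pm\alpha^\pm\kappa_{u^\pm}(a)\ge m.\tag{9}$$

As $J$ vanishes only at $\mathbf q$, we have $I(a)=0$ exactly when $a\ge\tau_c$.

Let $a_0<a_1$ with $a_0<\tau_c$, and let $\mathbf u$ attain $I(a_0)$. Since $J(\mathbf u)<\infty$, we have $u^\pm<1$.

*Case 1: $C_{a_0}(\mathbf u)>0$.* By full support, the supremum defining $C_{a_1}(\mathbf u)$ is attained at some $\theta\ge0$. If $\theta=0$, then $C_{a_1}(\mathbf u)=0$. If $\theta>0$, then $\ell_{a_1,u^\pm}(\theta)>\ell_{a_0,u^\pm}(\theta)$. Either way, $C_{a_1}(\mathbf u)<C_{a_0}(\mathbf u)$.

*Case 2: $C_{a_0}(\mathbf u)=0$.* Then $0<J(\mathbf u)<\infty$, so the regime is dense. The inequality in (9) is strict at $a_1$. Moving $\mathbf u$ slightly toward $\mathbf q$ keeps $C_{a_1}=0$ and strictly lowers the convex function $J$.

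In both cases, $I(a_1)<I(a_0)$. ∎

**Proof of Theorem 4.1(c).** If $|\tau_0|<\tau_c$, apply (b). Otherwise, apply (a). ∎

**Proof of Theorem 4.1(d).** In the sparse regime, $\kappa(a)=a$ and $\ell_{a,0}(\theta)=a\theta+\theta^2/2$, which give the formulas.

In the dense regime, (5) gives $\kappa(m)<m$, so $\tau_c>m$. Let $t_a$ be the constant in the definition of $\Lambda_{a,q}$. As $a\to\infty$, bounded convergence shows that every subsequential limit $z_0$ of $-t_a/a$ satisfies $\Phi(-z_0)=q$. Hence $F(t_a+az)\to\mathbf 1[z>z_0]$ almost everywhere, and

$$\kappa_q(a)\uparrow\varphi(\Phi^{-1}(q))/q.$$

Since $\alpha^\pm=q^\pm/(q^++q^-)$, the condition $\sup_a\kappa(a)\le m$ is exactly (2). ∎

### A.4. Proof for Finite Graphs

**Proof of Proposition 4.2.** Let $D_j=\|x_i-x_j\|$. By the clock construction, a given subset $S$ of one candidate pool is selected with probability

$$\mathbb E\prod_{j\in S}\Big(1-\exp\Big(-\frac{E\,e^{-\tau D_j}}{\sum_{l\notin S}e^{-\tau D_l}}\Big)\Big),\qquad E\sim\mathrm{Exp}(1),$$

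where $l$ ranges over that pool. Its derivative at $\tau=0$ is $-c\sum_{j\in S}(D_j-\bar D)$. Here $\bar D$ is the mean of the unselected distances, and $c>0$ depends only on the pool and sample sizes. For all $\tau$, the derivative is bounded by $2d\max_jD_j$, so we may differentiate under the expectation over features.

At $\tau=0$, the samples are independent of the features. Fix them, and choose one selected node $j^\pm$ and one unselected node $l^\pm$ in each pool. With $W$ and $w_n>0$ as in Appendix A.3, symmetry gives

$$\mathcal B_n'(0)=-\sum_\pm c^\pm\,\mathbb E\big[\mathbf 1[W>w_n]\,(D_{j^\pm}-D_{l^\pm})\big],\qquad c^\pm>0.\tag{10}$$

Within a pool, the vectors $x_j-x_i$ have the same centered isotropic Gaussian law. Put $V_j=\langle\mathbf e,x_j-x_i\rangle$. The components orthogonal to $\mathbf e$ are independent of $(W,V_j)$. Hence $\mathbb E[D_j\mid W,V_j]=\chi(V_j)$, where $\chi$ is even and $\chi'>0$ on $(0,\infty)$.

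Let $\Psi(s)=\mathbb E[\mathbf 1[W>w_n]\chi(V)]$ for a centered Gaussian pair with these variances and covariance $s$. Then $\Psi$ is even. The pairs $(W,V_j)$ are nondegenerate, because $V_j$ involves $\xi_i$ and $W$ does not. The bivariate density satisfies $\partial_sp_s=\partial_w\partial_vp_s$ (Plackett, 1954). Integrating by parts gives

$$\Psi'(s)=\int_0^\infty\chi'(v)\,[p_s(w_n,v)-p_s(w_n,-v)]\,dv>0\qquad(s>0).$$

So $\Psi$ strictly increases with $|s|$.

In the same-class pool, $\operatorname{Cov}(W,V_j)$ is $1$ for a selected node and $0$ otherwise. In the other pool, the two values are $1+\delta$ and $\delta$, where $\delta=(d^+-d^-)/N\ge-1/2$. Since $|1+\delta|\ge|\delta|$, the same-class expectation in (10) is positive and the other is nonnegative. ∎

### A.5. Proofs for Repeated Convolution

**Proof of Theorem 5.1(b).** The case $\tau=0$ is trivial, so let $\tau\ne0$. Let $p_r$ be the density of $K_\tau(r\mathbf e,\cdot)$ with respect to $\gamma$. Let $\bar y$ be the reflection of $y$ in $\mathbf e^\perp$.

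If $r>0$ and $\langle\mathbf e,y\rangle>0$, then $y$ is closer to $r\mathbf e$ than $\bar y$ is. Thus $p_r(y)-p_r(\bar y)$ is nonzero and has the sign of $\tau$, and

$$\mathcal T_\tau G(r)=\int_{\langle\mathbf e,y\rangle>0}G(\|y\|)\frac{\langle\mathbf e,y\rangle}{\|y\|}\,|p_r(y)-p_r(\bar y)|\,\gamma(dy).\tag{11}$$

So $\mathcal T_\tau$ preserves order. It maps every nonzero continuous $G\ge0$ to a function that is positive on $(0,\infty)$. By (11) and Lemma 3.3,

$$\|\mathcal T_\tau\|\le2\sup_rK_\tau\big(r\mathbf e,\{y:\tau\langle\mathbf e,y\rangle>0\}\big)-1\le2\Phi(a)-1.$$

A nonzero continuous $G\ge0$ with compact support in $(0,\infty)$ satisfies $\mathcal T_\tau G\ge cG$. Hence $\lambda(\tau)>0$.

*Case 1: $\lambda(\tau)<|\rho|$.* Since $G_1\in C[0,\infty]$, the spectral radius formula gives $\|G_L\|_\infty/|\rho|^L\to0$. The event in (3) is empty for large $L$.

*Case 2: $\lambda(\tau)>|\rho|$.* By Lemma A.1 and (4), the map $r\mapsto K_\tau(r\mathbf e,\cdot)$ is continuous in total variation on $[0,\infty]$. Thus $\mathcal T_\tau$ is compact by Arzelà–Ascoli.

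By the theorem of Krein and Rutman (1948), a compact positive operator on $C[0,\infty]$ with positive spectral radius has a nonzero nonnegative eigenfunction for that value. Call it $G_*$. By (11), it is positive on $(0,\infty)$ and vanishes at $0$. Lemma A.1(3) and boundedness then give $G_*(r)\le Cr$. Therefore

$$G_L\ge\lambda(\tau)^LG_*/C,$$

and $G_L(r)/|\rho|^L\to\infty$ for every $r>0$. By bounded convergence, (3) tends to $\Pr[\langle\mathbf e,x\rangle>0]=1/2$. ∎

For the last part, let $k=1$ and $q^\pm=0$. Then

$$K_\tau(x,dy)=\frac{w(x-y)\varphi(y)}{Z(x)}\,dy,\qquad w(x)=e^{-\tau|x|},\qquad Z=w*\varphi.$$

Let $\mathcal C$ be the set of odd $C^1$ functions whose derivative is positive and non-increasing on $[0,\infty)$.

**Lemma A.4** (Concavity). *If $f\in\mathcal C$ and $\tau\ne0$, then $\operatorname{sgn}(\tau)K_\tau f\in\mathcal C$.*

*Proof.* Oddness follows from symmetry. Let $Y\sim K_\tau(x,\cdot)$ and $H(s)=\int_{-\infty}^se^{\tau y}\varphi(y)\,dy$. Differentiation and Hoeffding's covariance identity give

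$$(K_\tau f)'(x)=2\tau\operatorname{Cov}(f(Y),\mathbf 1[Y>x])=\frac{2\tau}{Z(x)^2}\int_{\mathbb R}f'(y)\,H(x\wedge y)\,H(-(x\vee y))\,dy.$$

In particular, this derivative has the sign of $\tau$.

Put $g=K_\tau\mathrm{id}$ and $\Xi(s)=1+H(s)/H(-s)$. Since $f'$ is even, folding the integral onto $(0,\infty)$ gives, for $x\ge0$,

$$(K_\tau f)'(x)=g'(x)\int_0^\infty f'\,d\pi_x,\qquad\pi_x(dy)\propto H(-y)\,\Xi(x\wedge y)\,dy,\tag{12}$$

where $\pi_x$ is a probability measure.

The function $\Xi$ is increasing. For $x<x'$, the ratio $\Xi(x'\wedge y)/\Xi(x\wedge y)$ is therefore non-decreasing in $y$, and $\pi_x\preceq\pi_{x'}$. Hence the integral in (12) is non-increasing in $x$. It remains to show that $|g'|$ is non-increasing on $[0,\infty)$.

*Case 1: $\tau<0$.* We have $g=-Z'/Z$ and $Z''=\tau^2Z-2\tau\varphi$. Consequently,

$$g'=g^2-\tau^2+2\tau\varphi/Z,\qquad g''=2gg'+2\tau(g-x)\varphi/Z.$$

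For $x>0$, both $g$ and $g'$ are negative. So $g''>0$, as required.

*Case 2: $\tau>0$.* Define the odd function

$$h(y)=y-\frac{Z'(y)}{\tau\varphi(y)}=y+2\int_0^\infty e^{-\tau s-s^2/2}\sinh(ys)\,ds.$$

Since $(w*w)(x)=(\tau^{-1}+|x|)w(x)$, we have $(w*w)'(x)=-\tau xw(x)$. It follows that

$$-\tau^{-1}(w*Z')(x)=\int(x-y)\,w(x-y)\varphi(y)\,dy=Z(x)(x-g(x)).$$

Thus $K_\tau h(x)=x$. The derivation of (12) applies to $h$, because $h$ is odd and increasing, $h\varphi$ is bounded, and $w$ is integrable. It gives

$$1/g'(x)=\int_0^\infty h'\,d\pi_x.$$

As $h'$ increases on $[0,\infty)$, the right side is non-decreasing in $x$. ∎

**Proof of Theorem 5.1(c).** Let $f\in\mathcal C$, $x>0$, $Y\sim K_\tau(x,\cdot)$, and $D=|Y-x|$. For every $\tau$,

$$\mathbb E[f(Y)\mid D]=\frac{f(x+D)+f(x-D)}2-\tanh(xD)\,\frac{f(x+D)-f(x-D)}2.$$

The first term is non-increasing in $D$, because $f'(x+D)\le f'(|x-D|)$. The subtracted term is strictly increasing. By Lemma A.2, $K_\tau f(x)$ is strictly increasing in $\tau$, and it vanishes at $\tau=0$.

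The case $\tau_0=0$ of the theorem is immediate, so assume $\tau_0\tau_1>0$. Write $G_{L,\tau}$ to show the dependence on $\tau$. By Lemma A.4, the odd extension of each $G_{L,\tau}$ lies in $\mathcal C$. By induction and (11), on $(0,\infty)$,

$$G_{L,\tau_1}=\mathcal T_{\tau_1}G_{L-1,\tau_1}\ge\mathcal T_{\tau_1}G_{L-1,\tau_0}>\mathcal T_{\tau_0}G_{L-1,\tau_0}=G_{L,\tau_0}.$$

By (3), $\mathcal B^{(L)}(\tau)=\Phi(-r_\tau)$, where $r_\tau$ is the unique solution of $G_{L,\tau}(r)=|\rho|^L\|\mu\|$, or $r_\tau=\infty$ if there is none. The displayed inequality gives $r_{\tau_1}<r_{\tau_0}$ unless both are infinite. ∎
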